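# The Codimension of the Uncanny Valley: A Sharp Threshold for Attacks along Gaussian Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterative attacks end in flat regions where a network is confidently wrong. These *uncanny valleys* raise two questions: how large they are, and whether any kind of flatness in the weights decides if they exist. We study both for attacks along Gaussian random directions, without assuming convexity, smoothness or Lipschitz continuity.

First, we prove that every valley of every network has a critical dimension $\bar D$. The probability that a random subspace meets the valley rises from near 0 to near 1 within $O(\sqrt{\bar D})$ dimensions of $\bar D$. The same holds for every monotone property of real subspaces. A window of this order is optimal, and was previously known for convex cones.

Second, we consider networks whose first layer is Gaussian on a $d$-dimensional input subspace, as it is after gradient descent from a Gaussian initialization on data orthogonal to that subspace. We define sharpness measures $S_k$ that perturb only the first-layer weights at the clean example. For $d\ge400$, the worst loss of an $\ell_2$ attack in that subspace lies between $S_{\lfloor d/400\rfloor}$ and $S_{d+1}$ with probability $1-e^{-\Omega(d)}$. In this setting, flatness of one layer is necessary and sufficient for robustness, up to a universal factor in its order. Our results concern the existence of adversarial examples, not the cost of finding them.

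## 1 Introduction

Neural networks can be fooled by small changes to their inputs (Szegedy et al., 2014), and flatness of the loss in the weights is often proposed as a remedy. Walter et al. (2024) tested this idea by tracking sharpness during an attack. Sharpness peaks near the decision boundary and then almost vanishes, while the loss keeps growing. They called the final region the *uncanny valley* and suggested that it extends over whole subspaces of the input space. They also concluded that flatness explains robustness only in combination with a small Lipschitz constant, and left the existence of the valleys unexplained.

A natural way to measure a valley is to count how many random directions an attacker needs in order to reach it. The same count governs many trained networks directly. Gradient descent does not update the first-layer weights along input directions that the data does not use, so a perturbation in these directions reaches the network through a Gaussian matrix.

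In both cases we must decide when a Gaussian matrix maps some unit vector into a given set. For convex cones the answer is known: there is a sharp phase transition, located by the statistical dimension (Amelunxen et al., 2014). The error set of a deep network is far from convex. For such sets, Gordon's escape theorem gives only one side of a transition, and can be arbitrarily loose. Gaussian concentration controls the distance to the set, but cannot distinguish a hit from a near miss.

We show that the phase transition needs no geometric assumption. Our contributions are the following.

1. **A sharp threshold for every set.** The number of Gaussian directions needed to reach a set is concentrated within $O(\sqrt{\bar D})$ of its median $\bar D$ (Theorem 6). This applies to random-subspace attacks on any fixed network under any norm constraint, and to every monotone property of subspaces.
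2. **The location of the threshold.** Up to a universal factor, $\bar D$ equals a *noise codimension* of the set, whose definition involves no subspaces (Theorem 7).
3. **Robustness as flatness.** If the first layer is Gaussian on an input subspace, then the worst $\ell_2$ attack in that subspace is bounded above and below by sharpness measures of that layer (Corollary 8). The later layers are arbitrary, and no Lipschitz constant appears.

## 2 Related Work

**Flatness and Robustness.** Keskar et al. (2017) measure sharpness by maximizing the loss over a random subspace of the weights, and Wu et al. (2020) improve robustness by perturbing weights during training. Building on relative flatness (Petzka et al., 2021), Walter et al. (2024, 2025) bound the adversarial loss by a Hessian trace and a Lipschitz constant. Opazo (2026) finds that the first-order term omitted from such certificates dominates them at small radii. These bounds give sufficient conditions only.

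**Adversarial Examples from Random Weights.** Random networks have small adversarial perturbations (Daniely & Schacham, 2020; Bartlett et al., 2021; Montanari & Wu, 2022; Daniely, 2025). Melamed et al. (2023) observed that trained two-layer networks keep their random weights off the data subspace, and are vulnerable there. Rabinovich & Weiss (2026) extend this to arbitrary later layers, assuming a lower bound on the gradient near the input. We adopt their setting and obtain a two-sided criterion without that assumption.

**Random Subspaces and Phase Transitions.** Fawzi et al. (2016) analyze random-subspace attacks when the decision boundary has small curvature. Fort et al. (2022) measure the dimension of high-confidence regions with random cuts, and Salvatore et al. (2026) relate the dimension of these regions to fragility. In weight space, Li et al. (2018) and Larsen et al. (2022) observe a threshold in the number of random directions needed for training. The standard theoretical tool is the one-sided theorem of Gordon (1988).

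The closest two-sided result is that of Amelunxen et al. (2014). For convex cones they obtain a window of the same order as ours, with better constants and an exact location. For general sets, Altschuler (2023) proves concentration of the distance to feasibility, and Klartag & Regev (2011) show that random subspaces sample sets of sufficiently large measure. General threshold theorems are known for graph properties (Friedgut & Kalai, 1996) and for subspaces over finite fields (Rossman, 2020). We know of no earlier one for real subspaces.

**Tools We Borrow.** We use the inequality of Neeman (2014), which extends work of Borell (1985) and Isaksson & Mossel (2012). Our induction follows Talagrand (1995), and can be read as online tampering in the sense of Etesami et al. (2020). The new step is to replace a bad column by a unit combination of fresh columns, at a price logarithmic in the rarity of the target. Theorem 7 is analogous to the fractional Kahn–Kalai theorem (Frankston et al., 2021), but loses no logarithm. Its second-moment step is the classical energy method (Khoshnevisan, 2002).

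## 3 Preliminaries

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^m$ and $\Phi$ the normal distribution function. Let $z_1,z_2,\dots$ be independent samples from $\gamma$, and write
$$G_n=[z_1,\dots,z_n],\qquad V_n=\operatorname{span}(z_1,\dots,z_n).$$
Networks and losses are Borel functions. Sets are analytic, a class that contains the Borel sets and their projections. Such sets are universally measurable, and witnesses for projections can be chosen measurably (Kechris, 1995).

**Definition 1 (Valley).** For a network $f$ on $\mathbb R^p$, an example $(x,y)$, a threat set $\mathcal T\subset\mathbb R^p$ and a level $\lambda\ge\ell(f(x),y)$, the valley is
$$\mathcal V=\{\xi\in\mathcal T:\ \ell(f(\xi),y)>\lambda\}.$$

For cross-entropy with $c$ classes and $\lambda\ge\log c$, every point of $\mathcal V$ is misclassified. Since our threshold theorem holds for arbitrary sets, one may add further conditions, such as low sharpness at $\xi$.

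**Definition 2 (Critical dimension).** The matrix $G_n$ *hits* $A\subset\mathbb R^m$ if $G_nv\in A$ for some unit vector $v$. We write $D(A)$ for the least such $n\ge1$, or $\infty$ if there is none.

This definition covers random-subspace attacks on any network. Take $m=p$ and
$$A=\{z:\ x+tz\in\mathcal V\text{ for some }t\in\mathbb R\}.\tag{1}$$
Then $x+V_n$ meets the valley exactly when $n\ge D(A)$. The definition also covers randomness in the network itself.

**Definition 3 (Gaussian block).** Let $f(\xi)=h(W\xi)$ with $W\in\mathbb R^{m\times p}$, and let the columns of $Q$ be an orthonormal basis of a $d$-dimensional subspace $E\subset\mathbb R^p$. The network has a *Gaussian block* on $E$ if $WQ=\sigma G_d$ for some $\sigma>0$, with $G_d$ independent of $h$ and of the restriction of $W$ to $E^\perp$.

Suppose that $W$ is initialized with i.i.d. centered Gaussian entries and that all training inputs lie in $E^\perp$. The training loss then does not depend on $WQ$. Hence the Gaussian block survives stochastic gradient descent, with or without momentum, and a fixed weight-decay schedule only rescales $\sigma$. In this setting we condition on everything except $G_d$.

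**Lemma 1 (From inputs to weights).** *Let $f$ have a Gaussian block on $E$, let $0\neq x\in E^\perp$, and let $\delta>0$. Define*
$$g(z)=\sup_{0\le r\le\delta}\ \ell\Big(h\Big(\big(W+\sigma r\,zx^\top/\|x\|^2\big)x\Big),y\Big).\tag{2}$$
*Then the adversarial loss satisfies*
$$\mathcal L_d:=\sup_{u\in E,\ \|u\|\le\delta}\ell(f(x+u),y)=\sup_{\|v\|=1}g(G_dv).$$
*In particular, $\mathcal L_d>\lambda$ if and only if $D(\{g>\lambda\})\le d$.*

To see this, write $u=rQv$, so that $W(x+u)=Wx+\sigma rG_dv$. The function $g$ does not depend on $G_d$, and it evaluates the network only at the clean input. It is the largest loss along a segment in the space of first-layer weights.

## 4 Reaching Rare Events of Weight Noise

We first ask how many directions are needed to reach a set of given Gaussian measure. Half-spaces turn out to be the hardest targets, provided that the candidate directions are nonnegatively correlated. All remaining proofs are in Appendix A.

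**Lemma 2 (Neeman, 2014).** *Let $v_1,v_2,\dots\in\mathbb R^n$ be unit vectors with $\langle v_i,v_j\rangle\ge0$, let $C_1,C_2,\dots\subset\mathbb R^m$ be Borel, and let $Z\sim N(0,I_n)$. Then*
$$\Pr(G_nv_i\in C_i\ \forall i)\le\Pr\big(\langle Z,v_i\rangle\le\Phi^{-1}(\gamma(C_i))\ \forall i\big).$$

For networks, this has a direct reading: under weight noise, no architecture is more robust than a linear classifier with the same error rate.

**Corollary 3.** *Let $f(\xi)=h((W_0+\sigma G_p)\xi)$ with $h$ and $W_0$ fixed. Let $\mathcal T$ consist of nonzero inputs with pairwise nonnegative inner products, as images do. Suppose each $\xi\in\mathcal T$ has loss above $\lambda$ with probability at least $\Phi(-R)$. Then*
$$\Pr(\mathcal V=\emptyset)\le\Pr\Big(\sup_{\xi\in\mathcal T}\frac{\langle Z,\xi\rangle}{\|\xi\|}\le R\Big)\le e^{-(w-R)_+^2/2},$$
*where $Z\sim N(0,I_p)$ and $w$ is the expectation of the supremum.*

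For the main theorem we need the following consequence. Let $O_n$ be the set of unit vectors in $\mathbb R^n$ with nonnegative algebraic entries. We use algebraic entries only to keep all choices countable.

**Lemma 4.** *Let $B$ be Borel with $\gamma(B)=q>0$. Let $N$ be the least $n\ge1$ such that $G_nv\in B$ for some $v\in O_n$. With $\varrho=(1+2^{-1/2})/2$,*
$$\Pr(N>n)\le\varrho^n/q,\qquad \mathbb E\,e^{\alpha N/14}\le(2/q)^\alpha\quad(0<\alpha\le1).$$

Thus $O(1+\log(1/q))$ directions reach an event of probability $q$. This does not yet give a threshold, because sets of measure zero can also be hit.

## 5 A Sharp Threshold for Every Valley

Our main technical result shows that a few spare columns let us steer a whole Gaussian matrix into any event that is not too rare.

**Proposition 5 (Steering).** *Let $\mathcal A\subset\mathbb R^{m\times d}$ be Borel with $\Pr(G_d\in\mathcal A)=\beta>0$. Let $\tau$ be the least $n\ge d$ such that $G_nU\in\mathcal A$ for some $n\times d$ matrix $U$ with orthonormal columns and algebraic entries. Then*
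$$\mathbb E\,e^{\alpha(\tau-d)/14}\le\frac{e^{6\alpha^2d}}{\beta}\qquad(0<\alpha\le1/2).$$

We build $G_nU$ one column at a time, tracking the conditional probability of ending in $\mathcal A$. A fresh column is accepted if it keeps this probability high enough. Otherwise we discard it, and use Lemma 4 to form a better column from new ones. The cost of these replacements is offset by the gain in probability, up to a term of order $\alpha^2$ per column. The resulting matrix lies exactly in $\mathcal A$, which is why no continuity is needed.

Call a measurable family $\mathcal P$ of subspaces of $\mathbb R^m$ *monotone* if $V\in\mathcal P$ and $V\subset V'$ imply $V'\in\mathcal P$.

**Theorem 6 (Sharp threshold).** *Let $D=D(A)$ for a set $A\subset\mathbb R^m$, or let $D=\min\{n\ge1:V_n\in\mathcal P\}$ for a monotone family $\mathcal P$. For all integers $d,j\ge1$,*
$$\Pr(D\le d)\,\Pr(D\ge d+j)\le\exp\Big(-\frac{j^2}{5000\,(d+j)}\Big).\tag{3}$$
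*Consequently, either $D=\infty$ almost surely, or $D$ is almost surely finite and every integer median $\bar D$ satisfies*
$$\Pr(|D-\bar D|\ge j)\le4\exp\Big(-\frac{j^2}{5000\,(\bar D+j)}\Big).\tag{4}$$

**The Window Is Optimal.** For the half-space $A=\{z:\langle z,e_1\rangle\ge R\}$, the dimension $D$ is the first time that a sum of squared Gaussians reaches $R^2$. By the central limit theorem, $(D-R^2)/(\sqrt2R)$ tends to $N(0,1)$ as $R\to\infty$. So the order $\sqrt{\bar D}$ cannot be improved.

For a monotone family with $\{0\}\notin\mathcal P$ and $\mathbb R^m\in\mathcal P$, we can also apply the theorem to $\{V:V^\perp\notin\mathcal P\}$ and the subspaces $V_{m-n}^\perp$. The critical dimension becomes $m+1-D$. The window is therefore $O(\sqrt{\min(\bar D,m+1-\bar D)})$, as in the convex case.

**Every Valley Has a Codimension.** By (1), the theorem applies to every nonempty valley of every fixed network, whatever the threat set. A random subspace through $x$ almost always misses the valley below the window, and almost always meets it above the window. In this sense the valley behaves like an affine subspace of codimension $\bar D$.

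The same argument works in weight space. It gives a threshold for the number of random weight directions needed to raise the loss above a given level within a fixed neighborhood, which is the type of sharpness considered by Keskar et al. (2017). It also gives a threshold for the existence of a low-loss solution in a random training subspace, the transition studied by Li et al. (2018) and Larsen et al. (2022).

**Rare Attacks Become Typical.** Suppose an attack exists in $d$ directions with probability $e^{-t}$, for some $t>0$. By (3), it exists with probability at least $1-e^{-t}$ after adding $\lceil100\sqrt{dt}+10^4t\rceil$ directions. In particular, probability $e^{-o(d)}$ becomes $1-o(1)$ at the price of $o(d)$ more directions.

## 6 Characterizing Adversarial Robustness via Sharpness

It remains to locate the threshold. Neither of the usual notions of sharpness does so.

- Average-case sharpness sees only the Gaussian measure of the error set. A hyperplane through the origin has measure zero, but two directions hit it.
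- Worst-case sharpness sees only the distance to the error set. A countable dense set of nonzero points is at distance zero from everything, but fewer than $m$ directions almost surely miss it.

The notion that works takes the worst case over *distributions* of perturbations that resemble pure noise once they are blurred.

**Definition 4 (Sharpness of order $k$).** Let $X\sim\mu$ and $Z\sim\gamma$ be independent. Let $\varphi_s$ be the density of $X_s=\sqrt{1-s^2}\,X+sZ$ with respect to $\gamma$. We call $\mu$ *$k$-diffuse* if
$$\|\varphi_s\|_{L^2(\gamma)}\le(2/s)^k\qquad\text{for all }s\in(0,1].$$
The *noise codimension* $\operatorname{cd}(A)$ is the least integer $k\ge1$ such that $\mu(A)\ge1/2$ for some $k$-diffuse $\mu$, or $\infty$ if there is none. The *sharpness of order $k$* of a function $g$ is
$$S_k(g)=\sup\{\lambda:\ \operatorname{cd}(\{g>\lambda\})\le k\}.$$

In words, $S_k(g)$ is the largest median loss that a $k$-diffuse perturbation can produce. Gaussian noise conditioned on an event of probability at least $4^{-k}$ is $k$-diffuse, so $S_k$ accounts for rare events. The factor $s^{-k}$ lets it account for thin sets as well.

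**Theorem 7 (Location).** *For every $A\subset\mathbb R^m$ and all integers $d,k\ge1$:*

1. *If $\operatorname{cd}(A)>d+1$, then $\Pr(D(A)\le d)<4^{-(d+1)}$.*
2. *If $\operatorname{cd}(A)\le k$, then $\Pr(D(A)>400k)\le e^{-2k}$.*

*In particular, $\operatorname{cd}(A)-1\le\bar D\le400\operatorname{cd}(A)$.*

For the first part, we show that every attack in $d$ directions produces a $(d+1)$-diffuse perturbation, whatever its computational power. For the second, a diffuse measure gives a hit with probability $e^{-O(k)}$, and steering turns this into high probability. Combining the theorem with Lemma 1 links flatness to robustness.

**Corollary 8 (Robustness is flatness).** *In the setting of Lemma 1, let $d\ge400$ and $k=\lfloor d/400\rfloor$. With probability at least $1-2e^{-2k}$,*
$$S_k(g)\ \le\ \mathcal L_d\ \le\ S_{d+1}(g).$$

The width $m$ does not enter, and the rest of the network may have any depth and may even be discontinuous. The next result relates $S_k$ to the usual Hessian-based measures.

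**Proposition 9.** *Let $g(z)=\langle b,z\rangle+\frac12z^\top Hz$ with $H\succeq0$. For all $k\ge2$, up to universal factors,*
$$S_k(g)\ \asymp\ \operatorname{Tr}(H)+\sqrt k\,\|b\|+k\,\lambda_{\max}(H).$$

The trace is the one term that does not grow with the number of attack directions. This is consistent with the finding of Walter et al. (2024) that a trace-based measure cannot explain robustness alone.

## 7 Discussion & Conclusion

Valleys have a well-defined codimension, however irregular their shape. For networks with a Gaussian block, we can also say when they exist: a valley appears once the number of untrained input directions exceeds a constant multiple of the noise codimension of the error set, and it is absent when that number is below the noise codimension. A small Lipschitz constant is not needed to connect flatness with robustness in this setting. Flatness must instead be measured at an order proportional to the number of attack directions.

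This bears on detection as well. Consider any detector that depends only on the network's activations, such as a threshold on penultimate-layer sharpness. Suppose first-layer weight noise of standard deviation $\sigma\delta/\|x\|$ causes an undetected error at $x$ with probability $q$. By Lemma 4, an undetected adversarial example of norm $\delta$ exists in the Gaussian block with probability at least $1-\varrho^d/q$.

**Limitations & Future Work.** Our results establish existence and do not show that gradient attacks find these examples. The constants are large, so the explicit window is informative only in high dimension. The threshold is sharp, but Theorem 7 locates it only up to a constant factor, and we have no efficient way to compute $S_k$.

Theorem 6 places no condition on the network. Corollary 8 needs an exact Gaussian block, which excludes weight sharing in the first layer and is generally not preserved by Adam. Attacks on discrete tokens fall outside both results. Extending the characterization to these cases is open, as is identifying the sets with the widest transition.

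# Appendix

## A Proofs of Theoretical Results

### A.1 Proofs of Lemma 2 and Corollary 3

*Proof of Lemma 2.* We include Neeman's argument, in martingale form, to keep the paper self-contained.

It suffices to treat finitely many sets, each with $0<\gamma(C_i)<1$. Both sides depend on the vectors only through their Gram matrix $\Gamma$. We may assume that $\Gamma$ is nonsingular, by replacing it with $(1-\varepsilon)\Gamma+\varepsilon I$ and letting $\varepsilon\to0$. This limit is valid because $\mathbf 1_C(\sqrt{1-\varepsilon}X+\sqrt\varepsilon X')\to\mathbf 1_C(X)$ in $L^1$ for independent standard Gaussians $X,X'$.

Let $K$ be the distribution function of $N(0,\Gamma)$ and $\psi$ its density. Subscripts on $K$ denote partial derivatives. We have $\sum_j\Gamma_{ij}\partial_j\psi(y)=-y_i\psi(y)$. Integrating over all coordinates except the $i$-th gives
$$K_{ii}+y_iK_i=-\sum_{j\ne i}\Gamma_{ij}K_{ij}.\tag{5}$$
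Also, $K_{ij}\ge0$ for $i\ne j$.

Let $B^i$ be Brownian motions in $\mathbb R^m$ with cross-covariances $\Gamma_{ij}tI_m$ and joint filtration $\mathcal F_t$. Put
$$P^i_t=\Pr(B^i_1\in C_i\mid\mathcal F_t),\qquad Y^i_t=\Phi^{-1}(P^i_t).$$
For $t<1$, write $dP^i_t=\Phi'(Y^i_t)\langle a_i(t),dB^i_t\rangle$. By Itô's formula and (5), the drift of $K(Y_t)$ is
$$\frac12\sum_i(K_{ii}+Y^i_tK_i)\|a_i\|^2+\frac12\sum_{i\ne j}\Gamma_{ij}K_{ij}\langle a_i,a_j\rangle=-\frac12\sum_{i<j}\Gamma_{ij}K_{ij}\|a_i-a_j\|^2\le0.$$
So $K(Y_t)$ is a bounded supermartingale. It starts at the right side of the claimed inequality and converges to $\prod_i\mathbf 1_{C_i}(B^i_1)$ as $t\to1$. ∎

*Proof of Corollary 3.* Take a countable dense subset $\{\xi_i\}$ of $\mathcal T$. Apply Lemma 2 with $v_i=\xi_i/\|\xi_i\|$ and
$$C_i=\{z:\ \ell(h(W_0\xi_i+\sigma\|\xi_i\|z),y)\le\lambda\}.$$
By assumption, $\gamma(C_i)\le\Phi(R)$, which gives the first inequality. The second is Gaussian concentration, since the supremum is a 1-Lipschitz function of $Z$. ∎

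### A.2 Proof of Lemma 4

Let $R=\Phi^{-1}(1-q)$, so that $q\le e^{-R_+^2/2}$. Apply Lemma 2 to the vectors of $O_n$, with every $C_i$ equal to the complement of $B$.

If $\langle Z,v\rangle\le R$ for all $v\in O_n$, then $\|Z_+\|\le R_+$, where $Z_+$ is the coordinatewise positive part. By Markov's inequality,
$$\Pr(N>n)\le\Pr(\|Z_+\|\le R_+)\le e^{R_+^2/2}\,\mathbb E\,e^{-\|Z_+\|^2/2}\le\varrho^n/q.$$
With $\theta=1/14$, this gives
$$\mathbb E\,e^{\theta N}=1+(e^\theta-1)\sum_{n\ge0}e^{\theta n}\Pr(N>n)\le1+\frac{e^\theta-1}{q(1-\varrho e^\theta)}\le\frac2q,$$
because $e^\theta-1<0.075$ and $1-\varrho e^\theta>0.083$. Jensen's inequality gives the claim for $\alpha\le1$. ∎

### A.3 Proof of Proposition 5

Put $\theta=\alpha/14$. We use induction on $d$. For $d=0$, the set $\mathcal A$ consists of the empty matrix, so $\beta=1$, $\tau=0$, and the claim holds.

Let $d\ge1$. For $z\in\mathbb R^m$, let $\mathcal A_z$ be the section of $\mathcal A$ with first column $z$, and let $\omega(z)$ be its Gaussian measure. Then $\mathbb E\,\omega(z_1)=\beta$.

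**Choosing the first column.** Define
$$q(t)=\gamma(\omega\ge t),\qquad t_*=\max_{0<t\le1}\ t\,\big(q(t)/2\big)^\alpha.$$
The function being maximized is upper semicontinuous, tends to zero at $0$, and is positive somewhere. So $t_*>0$, and the maximum is attained at some $t_0$.

We construct a stopping time $\nu$ and a vector $\zeta=G_\nu v$ with $v\in O_\nu$, as follows.

- If $\omega(z_1)\ge t_*$, set $\nu=1$ and $\zeta=z_1$.
- Otherwise, apply Lemma 4 to the columns $z_2,z_3,\dots$ and the set $\{\omega\ge t_0\}$. If this takes $N$ columns, set $\nu=N+1$. Let $\zeta$ be the first successful combination in a fixed enumeration of $O_N$.

In the second case, Lemma 4 gives
$$\mathbb E\Big[\frac{e^{\theta(\nu-1)}}{\omega(\zeta)}\ \Big|\ z_1\Big]\le\frac{(2/q(t_0))^\alpha}{t_0}=\frac1{t_*}.$$
Set $L=\omega(z_1)/t_*$. Combining both cases, and using $\beta=t_*\,\mathbb EL$, we get
$$\beta\ \mathbb E\,\frac{e^{\theta(\nu-1)}}{\omega(\zeta)}\le\mathbb EL\cdot\mathbb E\min(1,1/L).\tag{6}$$

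**Bounding the cost.** The definition of $t_*$ implies $\Pr(L\ge u)\le2u^{-1/\alpha}$ for $u\ge1$. Moreover, $L+\min(1,1/L)\le2$ when $L\le1$. Therefore
$$
\begin{aligned}
\mathbb E\big[L+\min(1,1/L)\big]
&\le2+\mathbb E\big[(L+1/L-2)\mathbf 1_{L>1}\big]\\
&\le2+2\int_1^\infty(1-u^{-2})\,u^{-1/\alpha}\,du\\
&=2+\frac{4\alpha^2}{1-\alpha^2}.
\end{aligned}
$$
By the inequality of arithmetic and geometric means, and since $\alpha\le1/2$, the right side of (6) is at most
$$\Big(1+\frac{2\alpha^2}{1-\alpha^2}\Big)^2\le e^{16\alpha^2/3}\le e^{6\alpha^2}.\tag{7}$$

**Completing the matrix.** The columns after time $\nu$ are i.i.d. Gaussian and independent of $(\nu,\zeta)$. Let $\tau'$ be the steering time for $\mathcal A_\zeta$ using these columns, and let $U'$ be a corresponding matrix. The block-diagonal matrix with blocks $v$ and $U'$ has orthonormal columns and algebraic entries, and it steers $G_{\nu+\tau'}$ into $\mathcal A$. Hence $\tau\le\nu+\tau'$.

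Since $\omega(\zeta)>0$, we can apply the induction hypothesis conditionally on $(\nu,\zeta)$. Together with (6) and (7), it gives
$$\mathbb E\,e^{\theta(\tau-d)}\le e^{6\alpha^2(d-1)}\ \mathbb E\,\frac{e^{\theta(\nu-1)}}{\omega(\zeta)}\le\frac{e^{6\alpha^2d}}\beta.\qquad∎$$

### A.4 Proof of Theorem 6

We may assume that $\beta=\Pr(D\le d)>0$. Choose a Borel set $\mathcal A\subset\mathbb R^{m\times d}$ of Gaussian measure $\beta$ on which $D\le d$.

Suppose $G_nU\in\mathcal A$, where $U$ has orthonormal columns. Then $D\le n$. In the first case this holds because $U$ maps unit vectors to unit vectors. In the second it holds because the range of $G_nU$ lies in $V_n$. Thus $D\le\tau$, and Proposition 5 with Markov's inequality gives
$$\Pr(D\le d)\,\Pr(D\ge d+j)\le\exp\big(6\alpha^2d-\alpha j/14\big)\qquad(0<\alpha\le1/2).\tag{8}$$

Take $\alpha=j/(168d+2j)$. Then $6\alpha^2d\le\alpha j/28$, so the exponent is at most $-j^2/(4704d+56j)$. This proves (3).

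If $\Pr(D\le d)>0$ for some $d$, then letting $j\to\infty$ shows that $D$ is almost surely finite. For (4), apply (3) with $d=\bar D$ and with $d=\bar D-j$. The lower tail is empty when $\bar D-j<1$. ∎

### A.5 Proof of Theorem 7

Let $T_\rho F(z)=\mathbb E\,F(\rho z+\sqrt{1-\rho^2}\,Z)$ be the Ornstein–Uhlenbeck operator. If $F=\sum_nF_n$ is the decomposition of $F\in L^2(\gamma)$ by Hermite degree, then $T_\rho F=\sum_n\rho^nF_n$. For $0\le\rho<1$ this series converges at every point, because the density of $N(\rho z,(1-\rho^2)I)$ with respect to $\gamma$ lies in $L^2(\gamma)$. We write $\pi$ for the uniform probability measure on the unit sphere.

**Part 1.** The polynomials of degree at most $n$ on $S^{d-1}$ form a rotation-invariant space of dimension at most $\binom{n+d}{d}$. On the diagonal, its reproducing kernel is constant and equals this dimension. So every such polynomial $P$ satisfies
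$$\sup|P|^2\le\binom{n+d}{d}\int P^2\,d\pi.$$
Apply this to $v\mapsto F_n(G_dv)$. Since $G_dv\sim\gamma$ for each unit vector $v$,
$$\mathbb E\sup_v|F_n(G_dv)|^2\le\binom{n+d}{d}\|F_n\|^2.$$
Let $\rho^2=1-s^2$. The triangle and Cauchy–Schwarz inequalities yield
$$\Big(\mathbb E\sup_v|T_\rho F(G_dv)|^2\Big)^{1/2}\le\Big(\sum_n\rho^{2n}\binom{n+d}{d}\Big)^{1/2}\|F\|=s^{-(d+1)}\|F\|.\tag{9}$$

Now suppose that $\beta=\Pr(D(A)\le d)\ge4^{-(d+1)}$. On this event, measurably choose a unit vector $v_*$ with $G_dv_*\in A$. Let $\mu$ be the conditional law of $G_dv_*$, so that $\mu(A)=1$. For every nonnegative $F\in L^2(\gamma)$, inequality (9) and Cauchy–Schwarz give
$$\int F\varphi_s\,d\gamma=\mathbb E\big[T_\rho F(G_dv_*)\mid D(A)\le d\big]\le\beta^{-1/2}s^{-(d+1)}\|F\|\le(2/s)^{d+1}\|F\|.$$
By duality, $\mu$ is $(d+1)$-diffuse. Hence $\operatorname{cd}(A)\le d+1$, which proves Part 1.

**Part 2.** Let $\mu$ be $k$-diffuse with $\mu(A)\ge1/2$. Put $n=4k+1$ and
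$$Y_s=\int_{S^{n-1}}\varphi_s(G_nv)\,\pi(dv).$$
For unit vectors with inner product $t\in(-1,1)$, the Hermite expansion gives
$$\mathbb E\,\varphi_s(G_nv)\varphi_s(G_nv')\le\big\|T_{\sqrt{|t|}}\,\varphi_s\big\|^2\le4^k(1-|t|)^{-k}.$$
The last step uses $T_{\sqrt{|t|}}\varphi_s=\varphi_{s'}$, where $s'^2=1-|t|(1-s^2)\ge1-|t|$.

If $v$ and $v'$ are independent and uniform, then $t$ is symmetric and $(1-t)/2\sim\mathrm{Beta}(2k,2k)$. Hence
$$\mathbb E(1-|t|)^{-k}\le2\,\mathbb E(1-t)^{-k}=2^{1-k}\prod_{i=1}^k\frac{4k-i}{2k-i}\le2\,(3/2)^k.$$
It follows that $\mathbb EY_s^2\le2\cdot6^k$ for every $s$.

Fix a compact set $A_0\subset A$ and $\eta>0$. Let $\mathcal E_\eta$ be the event that $\operatorname{dist}(G_nv,A_0)\le\eta$ for some unit vector $v$. Then
$$\Pr\big(\operatorname{dist}(X_s,A_0)\le\eta\big)\le\mathbb E[Y_s\mathbf 1_{\mathcal E_\eta}]\le\big(2\cdot6^k\Pr(\mathcal E_\eta)\big)^{1/2}.$$
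As $s\to0$, the left side has lower limit at least $\mu(A_0)$. As $\eta\to0$, compactness shows that $\mathcal E_\eta$ decreases to the event that $G_n$ hits $A_0$. Taking the supremum over $A_0$, we obtain
$$\Pr(D(A)\le4k+1)\ge\frac{\mu(A)^2}{2\cdot6^k}\ge\frac1{8\cdot6^k}.$$

Finally, use (8) with $\alpha=1/2$, $d=4k+1$ and $j=396k$:
$$\Pr(D(A)>400k)\le8\cdot6^k\exp\Big(\frac32(4k+1)-\frac{396k}{28}\Big)\le e^{3.6-6.3k}\le e^{-2k}.$$

For the bounds on the median, apply Part 1 with $d=\bar D$ and Part 2 with $k=\operatorname{cd}(A)$, whenever these are finite. ∎

### A.6 Proofs of Corollary 8 and Proposition 9

*Proof of Corollary 8.* For any function $g$ with analytic superlevel sets, put $M_n=\sup_{\|v\|=1}g(G_nv)$. Apply Theorem 7 to $\{g>\lambda\}$. Letting $\lambda$ decrease to $S_{n+1}(g)$ in Part 1, and increase to $S_k(g)$ in Part 2, gives
$$\Pr\big(M_n>S_{n+1}(g)\big)\le4^{-(n+1)},\qquad\Pr\big(M_{400k}<S_k(g)\big)\le e^{-2k}.\tag{10}$$
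For the function in (2), Lemma 1 gives $\mathcal L_d=M_d\ge M_{400k}$. Since $4^{-(d+1)}\le e^{-2k}$, a union bound completes the proof. ∎

*Proof of Proposition 9.* By (10), $S_k(g)$ lies between a median of $M_{k-1}$ and a median of $M_{400k}$. It therefore suffices to show that the medians of $M_n$ have order
$$\operatorname{Tr}(H)+\sqrt n\,\|b\|+n\lambda_{\max}(H).$$
The quadratic term of $g$ is nonnegative and unchanged by $v\mapsto-v$. Hence
$$\max\Big(\|G_n^\top b\|,\ \tfrac12\|H^{1/2}G_n\|_{\mathrm{op}}^2\Big)\le M_n\le\|G_n^\top b\|+\tfrac12\|H^{1/2}G_n\|_{\mathrm{op}}^2.$$

We use two standard facts (Ledoux & Talagrand, 1991). The median, mean and root mean square of a seminorm of a centered Gaussian vector agree up to universal factors. Also, by Chevet's inequality,
$$\mathbb E\|H^{1/2}G_n\|_{\mathrm{op}}\lesssim\sqrt{\operatorname{Tr}(H)}+\sqrt{n\lambda_{\max}(H)}.$$
Markov's inequality now gives the upper bound on the median.

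For the lower bound, let $e$ be a unit top eigenvector of $H$. Then $M_n$ dominates each of
$$\|G_n^\top b\|,\qquad\tfrac12\|H^{1/2}z_1\|^2,\qquad\tfrac12\lambda_{\max}(H)\|G_n^\top e\|^2.$$
Their medians have orders $\sqrt n\,\|b\|$, $\operatorname{Tr}(H)$ and $n\lambda_{\max}(H)$, respectively. ∎
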